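# A max-flow law for causal explanations of many copies of a two-party Bell experiment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the trade-off between goodness of fit and causal influence for classical explanations of many parallel copies of a two-party Bell experiment. The causal network may be any acyclic graph with a common source and any number of further hidden variables. Influences are measured in total variation and averaged over the source. For every nonlocal no-signalling correlation with finite alphabets and independent settings, outside one critical case, the Pareto front converges exponentially fast to the boundary of a polyhedron. With freely chosen settings, the fraction of the data that can be explained is the maximum flow between the parties, capped at one, when the influences serve as capacities. The correlation enters only through one entropic inequality, which decides whether flow may start at an outcome. The critical case is equality. If influences are instead maximized over the source, the settings are free and influence runs in one direction, the flow is replaced by a percolation probability.

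---

Bell's theorem [1] says that a classical explanation of quantum correlations needs a causal link that one would prefer to forbid. It does not say where the link must sit or how strong it must be. In the language of causal networks [2, 3] these become optimization problems, and they have been solved for several specific links in small experiments [3–6].

Harper *et al.* [7] proposed to treat all such links at once. They gave each forbidden arrow its own objective, added the total variation distance (TVD) from the data as one more, and called the Pareto optimal surface the *edge of reality*. Lacking an analytic method, they explored this surface with an evolutionary algorithm. For photonic data it looked flat, and it looked the same in the different networks they tried.

Is there a law behind this observation? For a general network the problem seems forbidding, since hidden variables may store, combine and amplify weak influences.

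Here we find the law for two parties, in the limit where many copies of the experiment are performed in parallel. Our results apply to any nonlocal no-signalling correlation with finite alphabets and independently distributed settings, however weak its Bell violation, except on one critical surface. If influence is averaged over a common source, the edge of reality is given by a maximum flow through the network (Theorem 2). It is therefore piecewise linear, and a linear program computes it. If influence is maximized over the source and the settings are free, we bound the edge by percolation probabilities, and the bounds coincide when influence runs one way (Theorem 3). The data affect these answers through a single yes-or-no question, namely whether one party's outcome can do the work of her setting. Theorem 1 answers it with an entropic formula.

Sections I and II define the networks and the objectives. Section III treats influence between outcomes. Section IV presents the Pareto fronts and relates them to earlier work, and Sec. V discusses what remains open. The proofs are in the appendices.

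## I. Causal networks with mediators

Alice and Bob choose settings $x,y$ and record outcomes $a,b$, all from finite alphabets. One copy of the experiment has the distribution

$$F(x,y,a,b)=\mu(x)\,\nu(y)\,P(a,b|x,y). \tag{1}$$

Throughout, $\mu$ and $\nu$ have full support and $P$ is no-signalling. The data to be explained are $N$ independent copies, with distribution $F^N$. Each of $x,y,a,b$ is then a string of length $N$, which we treat as one variable.

A *Bell network* is a finite directed acyclic graph. Its nodes are $x,y,a,b$, a hidden source $\lambda$, and $m\ge 0$ further hidden nodes called *mediators*. It contains the arrows $x\to a$ and $y\to b$. It also contains an arrow from $\lambda$ to every other node, except that a setting may have no parents at all. Such a setting is called *free*, and has its observed distribution $\mu^N$ or $\nu^N$. Any other arrows are allowed. Because the graph is acyclic, we can name the parties so that no directed path leads from $b$ to $a$.

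A model $M$ gives each hidden node a finite alphabet of any size, and gives each node $v$ a distribution $\Pr(v|\mathrm{pa}_v)$ conditioned on its parents. A hidden variable that depends on Alice's setting, written $x\to\lambda$ in Ref. [7], appears here as a mediator $h$ with arrows $x\to h$, $h\to a$ and $h\to b$.

Two classes of models with free settings and no mediators will serve as references. *Local models* have the mechanisms $\Pr(a|x,\lambda)$ and $\Pr(b|y,\lambda)$. *Outcome models* have $\Pr(a|x,\lambda)$ and $\Pr(b|a,y,\lambda)$. We call $P$ nonlocal if no local model reproduces $F$.

## II. Relaxing the assumptions arrow by arrow

We write $\|p-q\|=\frac12\sum_z|p(z)-q(z)|$ and $(t)_+=\max\{t,0\}$. The misfit of a model is

$$\mathrm{TVD}(M)=\|\Pr(x,y,a,b|M)-F^N\|. \tag{2}$$

The quantity $1-\|p-q\|=\sum_z\min\{p(z),q(z)\}$ is the *overlap* of $p$ and $q$.

Consider an arrow $e=(u\to v)$ that neither leaves $\lambda$ nor enters a setting. Its influence at a given value of the source is

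$$C_e(\lambda)=\max_{u,u',r}\|\Pr(v|u,r,\lambda)-\Pr(v|u',r,\lambda)\|, \tag{3}$$

where $r$ runs over all values of the other parents of $v$. The *mean influence* is $\bar C_e=\mathbb E\,C_e(\lambda)$, and the *worst-case influence* is $\max_\lambda C_e(\lambda)$. We penalize every such arrow other than $x\to a$ and $y\to b$.

The arrows that enter a setting are penalized together, through its departure from free choice:

$$C_x=\mathbb E\,\|\Pr(x|\mathrm{pa}_x)-\mu^N\|,\qquad C_y=\mathbb E\,\|\Pr(y|\mathrm{pa}_y)-\nu^N\|. \tag{4}$$

Apart from the factor $\frac12$, the worst-case influence differs from the measure of Ref. [7] in two ways. We hold all other parents fixed, whereas Ref. [7] marginalizes those that are also grandparents. We also maximize over all assignments, feasible or not. Both changes make Eq. (3) a property of the mechanism. With $\lambda$ marginalized, the influence of $a$ on $b$ need not vanish even in a local model. With only feasible assignments, a parent determined by the other parents would have no influence.

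A *budget* $c$ consists of a number $c_e\in[0,1]$ for each penalized arrow, together with $c_x,c_y\in[0,1]$, which are zero for free settings. An arrow with $c_e=1$ is unrestricted. We define

$$\varepsilon_N(c)=\inf\{\mathrm{TVD}(M):\ C_x\le c_x,\ C_y\le c_y,\ \bar C_e\le c_e\text{ for all }e\}, \tag{5}$$

and we define $\varepsilon_N^{\max}(c)$ in the same way with worst-case influences. These functions determine the Pareto fronts.

## III. Influence between outcomes

If Bob learns Alice's setting, the parties can reproduce $F^N$ exactly. The source lists a sample $a(x)$ from $P^N(a|x)$ for every $x$. Alice outputs $a(x)$, and Bob samples from $P^N(b|a(x),x,y)$. We call this the *setting protocol*. It works equally well with the roles exchanged.

Learning Alice's outcome is another matter, because the outcome must carry a message while keeping the right statistics. Let $U$ be a random table that assigns an outcome $U(y)$ to each of Bob's single-copy settings. A distribution $p(x,a,u)$ induces

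$$F_p(x,y,a,b)=\nu(y)\sum_{u:\,u(y)=b}p(x,a,u).$$

With capital letters for single-copy variables and information measured in bits, define

$$R=\min_{p:\,F_p=F} I_p(X;A,U). \tag{6}$$

The constraint is always met by

$$p(x,a,u)=\mu(x)P(a|x)\prod_y P(u(y)|a,x,y). \tag{7}$$

Let $H(A)$ be the entropy of Alice's outcome under $F$.

**Theorem 1.** *If $R<H(A)$, there are outcome models whose distance from $F^N$ is exponentially small in $N$. If $R>H(A)$, the overlap of $F^N$ with every outcome model is exponentially small in $N$.*

Quantum correlations occur on both sides.

Suppose that $x$ and $a$ are unbiased bits and that no entry of $P$ vanishes. This holds for the predictions of the state and settings used in Ref. [7]. Then Eq. (7) has full support, so $R<H(X)=1=H(A)$.

More generally, $H(X)<H(A)$ implies $R<H(A)$. For a maximally entangled state with unbiased outcomes this can always be arranged by biasing $\mu$. Correlations that exclude outcome models for one copy [3, 8] can therefore admit them asymptotically.

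For the other side, take the magic square game [9] with uniform questions. Alice returns a row of three bits with even parity, Bob returns a column with odd parity, and they always agree on the common cell. Now add a uniform two-bit key to Alice's setting, and let her report the first two bits of her row plus the key, modulo two. Then $H(X)=\log_2 12$ and $H(A)=2$.

A table $U$ is a $3\times3$ array with odd columns, so at most two of its rows are even. Alice's row must be one of them, and the row and $A$ determine the key. Hence $H(X|A,U)\le1$, which gives $R\ge\log_2 6>H(A)$.

## IV. The many-copy edge of reality

A *route* is a directed path whose interior nodes, if any, are all mediators, and which has one of the following forms. A *setting route* leads from $x$ to $b$ or from $y$ to $a$. An *outcome route* leads from $a$ to $b$. We call every setting route *usable*, and we call outcome routes usable exactly when $R<H(A)$.

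### A. Mean influence

Treat the budgets as capacities. The maximum flow along usable routes $\rho$ is

$$\Phi(c)=\max\Big\{\sum_\rho w_\rho:\ w_\rho\ge0,\ \sum_{\rho\ni e}w_\rho\le c_e\text{ for all }e\Big\}. \tag{8}$$

**Theorem 2.** *Let $P$ be nonlocal, with $R\ne H(A)$. For every Bell network there is $\kappa>0$ such that, for all sufficiently large $N$ and all budgets $c$,*

$$\Big|\,\varepsilon_N(c)-\big(1-c_x-c_y-\Phi(c)\big)_+\Big|\le e^{-\kappa N}. \tag{9}$$

When $R=H(A)$, the same proof places $\varepsilon_N(c)$, up to this error, between the values obtained with and without outcome routes.

Equation (8) is a multicommodity flow problem, so it can be written as a linear program of size polynomial in the graph. Its dual assigns lengths $\ell_e\ge0$ to the arrows so that every usable route has length at least one. Each such assignment gives a relaxed Bell inequality,

$$\mathrm{TVD}+C_x+C_y+\sum_e\ell_e\bar C_e\ \ge\ 1-e^{-\kappa N}. \tag{10}$$

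By Theorem 2, these inequalities describe the limiting trade-off completely.

Consider the network with the two relaxations $a\to b$ and $x\to h$, for which Ref. [7] found a flat front numerically. Leave the arrows out of $h$ unrestricted. For the predicted photonic data our limit is the plane

$$\mathrm{TVD}+\bar C_{a\to b}+\bar C_{x\to h}=1. \tag{11}$$

For the keyed magic square the term $\bar C_{a\to b}$ is absent, and that arrow buys nothing at any strength.

Some inequalities (10) can be found by deleting a set of arrows that meets every usable route, but not all of them. Take three arrows $g_j\to h_j$ between six mediators, each with budget $c\le2/3$. Add the unrestricted arrows

$$x\to g_1,\quad y\to g_2,\quad h_1\to g_2,\quad h_1\to g_3,\quad h_2\to g_3,\quad h_2\to b,\quad h_3\to b,\quad h_3\to a.$$

Every route uses at least two of the three weak arrows, and for each pair there is a route using exactly that pair. Deleting arrows gives only $\mathrm{TVD}\ge1-2c$ in the limit. The true limit is $1-3c/2$.

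### B. Worst-case influence

A worst-case budget prevents the source from concentrating the influence in a few runs. The relevant object is then a *threshold process*. It starts from a set of active seed nodes and visits the mediators and one target node in causal order. Each visited node $v$ becomes active with probability

$$\min\Big\{1,\ \sum_{\text{active parents }u}c_{u\to v}\Big\}. \tag{12}$$

All other nodes stay inactive. Let $p_a$ be the probability that the target $a$ becomes active from the seed $y$. Let $p_b$ be the probability that the target $b$ becomes active from the seed $x$, with $a$ as a second seed if outcome routes are usable.

**Theorem 3.** *Let $P$ be nonlocal, with $R\neq H(A)$, and consider a Bell network with free settings. Up to additive errors that are exponentially small in $N$, uniformly in $c$,*

$$1-p_a-p_b\ \le\ \varepsilon_N^{\max}(c)\ \le\ 1-\max\{p_a,p_b\}. \tag{13}$$

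*In particular, $\varepsilon_N^{\max}(c)\to1-p_b$ if no route leads from $y$ to $a$. Up to the same error, every set $D$ of penalized arrows that meets all usable routes gives*

$$\varepsilon_N^{\max}(c)\ \ge\ \prod_v\Big(1-\sum_{e\in D,\ e\text{ enters }v}c_e\Big)_+. \tag{14}$$

For the network and data of Eq. (11), the limiting TVD is now $(1-c_{a\to b})(1-c_{x\to h})$. This is linear in each influence separately, but it is no longer a plane.

Theorem 3 also tells us how many hidden variables are needed to make up for weak arrows. The answer is $c^{-1}[\ln(1/c)+O(1)]$.

**Corollary 1.** *Let the settings be free, give every penalized arrow the same worst-case budget $c\in(0,1)$, and let $s>0$.*

*(i) If $cm\le\ln(1/c)-s$ and $P$ is nonlocal, every Bell network with $m$ mediators has $\liminf_N\varepsilon_N^{\max}\ge1-3e^{-s}$.*

*(ii) If $cm\ge\ln(1/c)+1+s$, some Bell network with $m$ mediators has $\varepsilon_N^{\max}\le2/s^2$ for every $N$ and every no-signalling $P$.*

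### C. Previous work and methods

The closest no-go result is due to Vieira, Ramanathan and Cabello [10]. For parallel Hardy tests in the standard Bell network, they showed that dependence on the distant setting must approach its maximum unless measurement dependence is complete. Equation (14) gives a conclusion of this kind for every nonlocal correlation covered by Theorem 3, including noisy ones, and for arbitrary mediators. Their test keeps two settings per party and quantifies measurement dependence differently, so our result does not contain theirs.

Chaves *et al.* [3] averaged influences over the source and obtained linear programs for small networks. Blasiak *et al.* [11] counted the fraction of runs in which an assumption fails, and found that locality and free choice then cost the same. Theorem 2 shows that, for many copies, a weak influence acting in every run is worth no more than a full influence acting in a matching fraction of the runs.

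Outcome models for one copy are studied in Refs. [3, 8, 12]. When Bob has no setting, the threshold in Theorem 1 becomes the condition $H(A)\ge I(X;A,B)$ of Cuff and Zhao [13] for empirical coordination. Encoding a message in the outcome is their idea. The table $U$ follows Montina and Wolf [14], and Lemma 1 is a soft-covering argument in the style of Ref. [15]. The statement about local models in Lemma 2 also follows from Rao's concentration bound [16]. Our proof repeats Bob's question, a familiar device for games with independent questions, and covers outcome models at the same time.

The couplings of Appendix B descend from disagreement percolation [17]. Polyanskiy and Wu [18] used percolation to bound information in Bayesian networks, with one coefficient per node, and Eq. (12) is the linear threshold model of Ref. [19]. The additional step here is Lemma 3. It tracks both settings with a single random set of arrows, so that each arrow is charged only once.

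## V. Discussion

For many copies of a two-party experiment, and with mean influence, the search for Pareto optimal causal models reduces to a flow problem. An asymptotically optimal model uses the source to pick one route and sends a setting or an outcome along it. No more elaborate processing by hidden variables does better.

The influences in these theorems refer to whole strings of length $N$, so the theorems do not determine the single-copy fronts computed in Ref. [7]. The exponent $\kappa$ that we obtain also decreases quickly with the number of mediators. Three cases remain open: the critical surface $R=H(A)$, the exact worst-case front when routes run in both directions, and experiments with more than two parties.

## Appendix A: Derivation of the criterion in Sec. III

Theorem 1 is the combination of the two lemmas below. The first constructs the models.

**Lemma 1.** *If $R<H(A)$, some outcome model has exponentially small distance from $F^N$.*

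*Proof.* Let $p$ attain the minimum in Eq. (6). Put $2\gamma=H(A)-R$ and $\theta=2^{-\gamma N}$.

The source $\lambda$ is a codebook. For each outcome string $a$ of positive probability, it holds an independent string of tables $u(a)$ drawn from $p^N(u|a)$. Define

$$\tilde Q(\lambda,a,x)=\Pr(\lambda)\,p^N(a)\,p^N(x|a,u(a)).$$

Alice draws $a$ from $\tilde Q(a|\lambda,x)$, acting arbitrarily where this is undefined. In copy $l$, Bob applies the $l$th table of $u(a)$ to $y_l$.

Under $\tilde Q$ the triple $(x,a,u(a))$ has distribution $p^N$, so the observed variables would have distribution $F^N$. The actual model differs from $\tilde Q$ only in the marginal of $(\lambda,x)$. Its TVD is therefore at most $\mathbb E(1-Z)_+$, where $\lambda$ and $x\sim\mu^N$ are independent and

$$Z=\sum_aZ_a,\qquad Z_a=\frac{p^N(a)\,p^N(x|a,u(a))}{\mu^N(x)}.$$

For each $x$ we have $\mathbb E_\lambda Z=1$. Let $Z'$ be the sum of the terms with $Z_a\le\theta$. For fixed $x$ the terms are independent, so $\mathrm{Var}_\lambda Z'\le\theta\,\mathbb E_\lambda Z'\le\theta$. Hence

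$$\mathbb E(1-Z)_+\le\mathbb E(Z-Z')+\sqrt\theta .$$

The first term on the right is the probability, for $(x,a,u)\sim p^N$, that

$$\sum_{l=1}^N\log_2\frac{p(a_l)\,p(x_l|a_l,u_l)}{\mu(x_l)}>-\gamma N .$$

The summands are independent and bounded, with mean $R-H(A)=-2\gamma$. By Hoeffding's inequality this probability is exponentially small. ∎

The converse uses standard facts about types, that is, empirical distributions [20]. There are polynomially many types of length $N$. At most $2^{NH_\tau(W)}$ strings $w$ have type $\tau$. For a fixed string $v$, an i.i.d. string $x$ has joint type $\tau$ with $v$ with probability at most $2^{-NI_\tau(X;V)}$.

**Lemma 2.** *If $P$ is nonlocal, the largest overlap of $F^N$ with a local model is exponentially small. If $R>H(A)$, the same holds for outcome models.*

*Proof.* Let $W$ be a constant in the first case, and let $W=A$ in the second. Put

$$J(p)=I_p(X;W,U)-H_p(W).$$

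In both cases $J(p)>0$ whenever $F_p=F$. In the second case this is the hypothesis. In the first, $J(p)=0$ would make $U$ independent of $X$, and $\lambda=U$ would give a local model. By compactness there are $\gamma,\eta>0$ such that

$$\|F_p-F\|\le2\eta\quad\Longrightarrow\quad J(p)\ge\gamma. \tag{A1}$$

Let $\mathcal T$ be the set of strings $(x,y,a,b)$ whose joint type is within $\eta$ of $F$. Its complement has exponentially small probability under $F^N$. It is therefore enough to bound the probability $\delta$ that a model assigns to $\mathcal T$. By convexity we may assume that the model is deterministic, with $a=f(x)$ and $b=g(y,w)$.

Fix an integer $t\ge|\mathcal Y|/\eta^2$, where $\mathcal Y$ is Bob's single-copy setting alphabet. Draw one string $x$ and $t$ independent strings $y^1,\dots,y^t$, and put $b^s=g(y^s,w)$. By Jensen's inequality, all $t$ runs lie in $\mathcal T$ with probability at least $\delta^t$.

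Let $\nu_l$ be the empirical distribution of $y_l^1,\dots,y_l^t$. Then $\mathbb E\|\nu_l-\nu\|\le\frac12\sqrt{|\mathcal Y|/t}\le\eta/2$. By Hoeffding's inequality,

$$\frac1N\sum_l\|\nu_l-\nu\|\le\eta \tag{A2}$$

except with probability $e^{-N\eta^2/2}$.

Fix strings $y^s$ that satisfy (A2), and let $S$ be the set of $x$ for which all $t$ runs lie in $\mathcal T$. For $x\in S$, define $v_l=(y_l^s,b_l^s)_{s\le t}$. The string $v$ is a function of $w$. Let $(X,A,V)$ be distributed according to the joint type $\tau$ of $(x,a,v)$.

Generate a table $U$ from $V$ as follows. For each single-copy setting of Bob, choose uniformly one of the $t$ pairs in $V$ that has this setting, and use its outcome. If there is no such pair, use a fixed outcome. Let $p$ be the distribution of $(X,A,U)$.

If $Y$ is drawn from the empirical distribution recorded in $V$, then $(X,Y,A,U(Y))$ is distributed as the average of the types of the $t$ runs. This average is within $\eta$ of $F$. By (A2), drawing $Y$ independently from $\nu$ instead changes the distribution by at most $\eta$. Thus $\|F_p-F\|\le2\eta$. Data processing and (A1) give

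$$I_\tau(X;W,V)-H_\tau(W)\ge J(p)\ge\gamma .$$

For a given $\tau$ there are at most $2^{NH_\tau(W)}$ possible strings $w$, and each determines $v$. The string $x$ has the required joint type with $(w,v)$ with probability at most $2^{-NI_\tau(X;W,V)}$. Summing over types, $\mu^N(S)\le\mathrm{poly}(N)\,2^{-\gamma N}$. Therefore

$$\delta^t\le e^{-N\eta^2/2}+\mathrm{poly}(N)\,2^{-\gamma N}.$$

Since $t$ does not depend on $N$, the lemma follows. ∎

## Appendix B: Derivation of the fronts in Sec. IV

The main lemma replaces weak arrows by arrows that act only occasionally. It does not use the fact that the data consist of independent copies. Recall that a maximal coupling of $p$ and $q$ is a pair of samples that differ with probability $\|p-q\|$.

**Lemma 3.** *Let $M$ be a model on a Bell network with free settings, and put $n=m+2$. Make one of two choices:*

- *count all routes, and let $\omega$ be the largest overlap of the data with a local model; or*
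- *count only setting routes, and let $\omega$ be the largest overlap of the data with an outcome model.*

*Then the nodes can be sampled in a causal order, with some arrows into each node declared live as it is sampled, so that:*

*(a) given everything sampled before its head, an arrow $e$ is live with probability at most $C_e(\lambda)$;*

*(b) if $\mathcal L$ is the event that some counted route consists of live arrows, then*

$$1-\mathrm{TVD}(M)\le\Pr(\mathcal L)+2\cdot4^n\,\omega^{1/2^n}. \tag{B1}$$

*Proof.* Choose a causal order that begins with $\lambda,x,y$ and places $a$ before $b$. Discard the nodes after $b$, since they affect nothing observed. At most $n$ nodes follow $y$.

Fix a reference value for every node. To *freeze* a parent means to feed its reference value to the mechanism in place of its actual value. Changing one parent at a time shows that freezing a group of parents moves a conditional distribution by at most the sum of their influences $C_e(\lambda)$. This remains true when other parents are already frozen.

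*Step 1: labels and live arrows.* Along with its value, each node receives a label $T_v\subseteq\{x,y\}$. We start with $T_\lambda=\emptyset$, $T_x=\{x\}$ and $T_y=\{y\}$. For a later node $v$, let $k$ be its distribution given the actual values of its parents.

Suppose first that $v$ is $a$ or precedes $a$. Group its parents by label, and define three distributions:

- $k'$ is $k$ with the parents labelled $\{x,y\}$ frozen;
- $k^x$ is $k'$ with the parents labelled $\{y\}$ also frozen;
- $k^y$ is $k'$ with the parents labelled $\{x\}$ also frozen.

Draw $z'\sim k'$, and couple each of $z\sim k$, $z^x\sim k^x$ and $z^y\sim k^y$ maximally with it. The node takes the value $z$. The group labelled $\{x,y\}$ *fires* if $z\ne z'$. The group labelled $\{y\}$ fires if $z^x\ne z'$, and the group labelled $\{x\}$ fires if $z^y\ne z'$. Let $T_v$ be the union of the labels of the groups that fire.

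Suppose next that $v$ follows $a$. A parent $u\ne a$ is *exposed* if $x\in T_u$. The parent $a$ is exposed exactly when outcome routes are counted. Let $k^y$ be $k$ with the exposed parents frozen, and couple the value $z\sim k$ maximally with $z^y\sim k^y$. If they differ, the exposed parents fire as one group and $T_v=\{x,y\}$. Otherwise $T_v=\{y\}$.

Whenever a group fires, make one of its arrows into $v$ live, chosen with probability proportional to $C_e(\lambda)$. A group fires with probability at most the sum of its influences, which proves (a). The values of the nodes have exactly the distribution of $M$.

Following live arrows backwards shows that $y\in T_a$ requires a live route from $y$ to $a$. Likewise, $x\in T_b$ requires a live counted route ending at $b$. Outside $\mathcal L$ we therefore have

$$y\notin T_a\quad\text{and}\quad x\notin T_b. \tag{B2}$$

The couplings also give

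$$\Pr(z,T_v\,|\,\text{past})\le
\begin{cases}
k(z), & T_v=\{x,y\},\\
k^x(z), & T_v=\{x\},\\
k^y(z), & T_v=\{y\},\\
\min\{k^x(z),k^y(z)\}, & T_v=\emptyset .
\end{cases} \tag{B3}$$

*Step 2: comparison distributions.* Fix a possible labelling $T$. We define a distribution $Q^T$ on the values, node by node. The nodes $\lambda,x,y$ are sampled as in $M$. A later node labelled $\{x,y\}$, $\{x\}$ or $\{y\}$ is sampled from $k$, $k^x$ or $k^y$, respectively. A node labelled $\emptyset$ is sampled from

$$r(z|\zeta)=\mathbb E_{Q^T}\big[k^y(z)\,\big|\,\zeta\big],$$

where $\zeta$ lists the values of all earlier nodes labelled $\emptyset$, including $\lambda$. This definition involves only earlier nodes and their labels. If $\zeta$ has probability zero, choose $r$ arbitrarily.

Up to and including $a$, each node of $Q^T$ depends only on nodes whose labels are contained in its own. So at any point in this part of the order, the earlier nodes labelled $\{x\}$ are independent of those labelled $\{y\}$, given $\zeta$. In particular, the random distributions $k^x$ and $k^y$ are independent given $\zeta$.

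Suppose that $T$ satisfies (B2). Under $Q^T$, the nodes labelled $\emptyset$ form a shared variable that is independent of the settings. The outcome $a$ is generated from this variable, $x$ and private randomness. The outcome $b$ is generated from this variable, $y$ and separate private randomness, and also from $a$ if $a$ is not exposed. The observed marginal of $Q^T$ thus comes from a local model under the first choice, and from an outcome model under the second. Its overlap with the data is at most $\omega$.

*Step 3: exceptional nodes.* Put $K=\omega^{-1/2^n}\ge1$ and $L_j=K^{2^{j-1}}$. Call the $j$th node after $y$ *exceptional* if its label is $\emptyset$ and its value satisfies $k^y(z)>L_j\,r(z|\zeta)$.

Consider a history of values and labels before this node that contains no exceptional node. By (B3), its probability is at most $L_1\cdots L_{j-1}=L_j/K$ times the $Q^T$-probability of its values. Using (B3) once more, the probability that the earlier labels take prescribed values and that node $j$ is the first exceptional node is at most

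$$\frac{L_j}{K}\;\mathbb E_{Q^T}\sum_zk^x(z)\,\mathbf 1\big[k^y(z)>L_j\,r(z|\zeta)\big].$$

Given $\zeta$, the indicator is independent of $k^x$, and by Markov's inequality its expectation is at most $1/L_j$. Since $\sum_zk^x(z)=1$, the whole expression is at most $1/K$. Summing over $j$ and over the earlier labels, an exceptional node occurs with probability at most $4^n/K$.

*Step 4: conclusion.* Split the observed distribution of $M$ into subnormalized parts. The first part comes from runs that lie in $\mathcal L$ or contain an exceptional node. Its mass is at most $\Pr(\mathcal L)+4^n/K$.

The other runs give at most $4^n$ parts, one for each labelling $T$ that satisfies (B2). Each is bounded pointwise by $L_1\cdots L_n=K^{2^n-1}$ times the observed marginal of $Q^T$. By Step 2, its overlap with the data is at most $K^{2^n-1}\omega=1/K$. The overlap $\sum_z\min\{p(z),q(z)\}$ is subadditive in $p$, and (B1) follows. ∎

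*Proof of Theorem 2.* For the lower bound, let $M$ respect the budget. Make both settings free, leave all other mechanisms unchanged, and call the result $M'$. Couple the two models node by node. The first disagreement can occur only at a setting, so their distributions differ by at most $C_x+C_y$. The influences $C_e(\lambda)$ and the distribution of $\lambda$ are the same in both.

Apply Lemma 3 to $M'$, counting the usable routes. By Lemma 2, the last term of (B1) is exponentially small, uniformly in the model. List the usable routes in any order, and let $w_\rho$ be the probability that $\rho$ is the first live one. By (a),

$$\sum_{\rho\ni e}w_\rho\le\Pr(e\text{ is live})\le\bar C_e\le c_e .$$

So $w$ is feasible in Eq. (8), and $\Pr(\mathcal L)=\sum_\rho w_\rho\le\Phi(c)$. This proves the lower bound.

For the upper bound, choose a feasible flow $w$ and weights $w_x\in[0,c_x]$, $w_y\in[0,c_y]$ whose combined total is $\min\{1,c_x+c_y+\Phi(c)\}$. The source selects one of the following modes and supplies the shared randomness that it needs.

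- With probability $w_\rho$, each mediator on $\rho$ copies its predecessor on $\rho$. The parties run the setting protocol if $\rho$ is a setting route, and the protocol of Lemma 1 if it is an outcome route.
- With probability $w_x$, Alice's setting copies a $\mu^N$-distributed string from the source. Bob reads the same string there, and the parties run the setting protocol. The mode of weight $w_y$ is symmetric.
- With the remaining probability, the outcomes are constant.

In each mode, every penalized arrow not mentioned is ignored, and every setting not copied from the source is drawn freely. Hence $\bar C_e\le\sum_{\rho\ni e}w_\rho\le c_e$, $C_x\le w_x$ and $C_y\le w_y$. Every mode but the last reproduces $F^N$ up to an exponentially small error, so convexity of the distance gives the upper bound. ∎

*Proof of Theorem 3.* Apply Lemmas 2 and 3 with the usable routes. For the lower bounds it remains to bound $\Pr(\mathcal L)$.

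Fix one of the two threshold processes, and consider the set of nodes reached from its seeds by live paths through mediators. By (a) and the union bound, each mediator or target joins this set with conditional probability at most the value in Eq. (12), computed with the reached nodes as the active ones.

Let $\varphi_j(S)$ be the probability that the threshold process activates its target if $S$ is the active set after $j$ steps. This function is increasing in $S$. Evaluated on the reached set, it is therefore a supermartingale. So the target is reached with probability at most $p_a$ or $p_b$, respectively, and $\Pr(\mathcal L)\le p_a+p_b$.

Property (a) also shows that, whatever the past, no arrow of $D$ into $v$ is live with probability at least the factor for $v$ in Eq. (14). If no arrow of $D$ is live, then $\mathcal L$ does not occur. This proves Eq. (14).

For the upper bound we attain $1-p_b$. The parties use the protocol of Lemma 1 if outcome routes are usable, and the setting protocol otherwise. Alice's randomness is placed in $\lambda$, so that $a$ is a function of $x$ and $\lambda$. The value of any seed then lets Bob complete the protocol.

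The seeds carry their own values as messages. Each mediator holds a message or a blank, and all other nodes count as blank. At a mediator $v$, let $\sigma$ be the sum of $c_{u\to v}$ over its nonblank parents. The mediator copies the nonblank parent $u$ with probability $c_{u\to v}/\max\{1,\sigma\}$, and is blank otherwise. Bob selects a message by the same rule. He completes the protocol if he obtains one, and otherwise outputs a constant.

Changing the message of a parent $u$ affects only the event that $u$ is selected, which has probability at most $c_{u\to v}$. Changing $u$ from blank to nonblank creates one option of probability at most $c_{u\to v}$ and increases no other. The model thus respects the worst-case budget.

The nonblank nodes follow the threshold process, independently of $x$, $y$ and $\lambda$. Bob therefore completes the protocol with probability $p_b$, and the TVD is at most $1-p_b$ plus the error of the protocol. Sending $y$ to Alice in the same way attains $1-p_a$. ∎

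*Proof of Corollary 1.* For (i), apply Lemmas 2 and 3 with all routes counted. By (a), a route through $j$ mediators is live with probability at most $c^{j+1}$. A route is determined by its endpoints and its set of mediators, and there are three possible pairs of endpoints. Hence

$$\Pr(\mathcal L)\le3c(1+c)^m\le3ce^{cm}\le3e^{-s}.$$

For (ii), include every forward arrow in the sequence $x,h_1,\dots,h_m,b$. Use the model in the proof of Theorem 3 with the single seed $x$ and the setting protocol, which is exact for every $N$. Once $\lceil1/c\rceil$ nodes are active, $b$ becomes active with certainty.

While $j<1/c$ nodes are active, the number of mediators visited until the next activation is geometric with parameter $cj$. The total number needed is a sum of independent variables of this kind. Its mean is at most $c^{-1}[\ln(1/c)+1]$, and its variance is at most $2/c^2$. By Chebyshev's inequality it exceeds $m$ with probability at most $2/s^2$. ∎
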